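# Optimal convergence rates for Tempering and Entropic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chopin, Crucinio and Korba identified tempering with entropic mirror descent on the Kullback–Leibler (KL) divergence. Their convergence theorem bounds the error at temperature $\lambda$ by $\frac{1-\lambda}{\lambda}\mathrm{KL}(\pi|\mu_0)$. We find the exact worst-case error, for every target and every schedule, given a Rényi divergence of any order $\alpha\ge1$ between $\pi$ and $\mu_0$. For $\alpha=1$ this strictly sharpens their bound, and for every $\alpha>1$ it squares their rate. We also find the order of convergence of each individual pair $(\mu_0,\pi)$, with no moment assumption. Finally, we prove an accelerated rate for three adaptive tempering rules, with an optimal constant for the rule based on the effective sample size.

## 1 Introduction

Many algorithms for sampling from an unnormalized density $\pi$ move gradually from a simple distribution $\mu_0$ towards the target. Annealed importance sampling (Neal, 2001) and sequential Monte Carlo (SMC; Del Moral et al., 2006) usually do so along the tempering path $\pi_\lambda\propto\mu_0^{1-\lambda}\pi^\lambda$, $0\le\lambda\le1$.

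Chopin, Crucinio and Korba (2023), henceforth CCK, showed that the points of this path are the iterates of entropic mirror descent on $\mathrm{KL}(\cdot|\pi)$. Building on Lu et al. (2018) and Aubin-Frankowski et al. (2022), they proved that the objective is $O(1-\lambda)$ whenever $\mathrm{KL}(\pi|\mu_0)<\infty$. With $\lambda=1-e^{-t}$, the same path is the Fisher–Rao gradient flow of the KL. For this flow, the faster order $(1-\lambda)^2$ is known asymptotically under a pointwise lower bound on $\mu_0$ (Domingo-Enrich and Pooladian, 2023).

These results leave three questions open. What is the best possible bound? When does the faster order hold? And how fast does the error decrease with the number of steps when the temperatures are chosen adaptively?

In this paper we answer the first two questions, and the third up to a constant for the standard adaptive rule.

- Theorem 1 computes the worst-case error exactly and gives an explicit form that is tight up to a universal constant. For instance, with $M=\log\int\pi^2/\mu_0$,
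$$\mathrm{KL}(\pi_\lambda|\pi)\le\frac{(1-\lambda)^2}{\lambda}\Big(M+\frac{M^2}2\Big)\qquad\text{for all }\lambda\in(0,1).$$
- Theorem 2 shows that the rate of a given pair is set by the upper tail of $\log(\pi/\mu_0)$. The order $(1-\lambda)^2$ holds if and only if this function has finite variance under $\pi$.
- Theorem 3 shows that $n$ adaptive steps reduce the error bound by a factor $\exp(-cn^2/(R+3cn))$. Here $R$ is the Rényi divergence of order $1/2$, and $c$ depends only on the rule.

Section 2 recalls the rate of CCK. Section 3 treats prescribed schedules and Section 4 adaptive ones. Section 5 compares our results with the literature. Proofs are in the appendices.

## 2 Tempering as mirror descent

**Notations.** Throughout, $\mu_0\neq\pi$ are densities on $\mathbb R^d$ with the same null sets, $s=\log(\pi/\mu_0)$, and $\epsilon=1-\lambda$. The Rényi divergence is
$$D_\alpha(\pi|\mu_0)=\frac1{\alpha-1}\log\int\pi^\alpha\mu_0^{1-\alpha},$$
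with $D_1=\mathrm{KL}$ and $D_\infty=\operatorname{ess\,sup}s$. It is nondecreasing in $\alpha$ (van Erven and Harremoës, 2014). We set
$$K=\mathrm{KL}(\pi|\mu_0),\qquad R=D_{1/2}(\pi|\mu_0).$$
Thus $R\le K$, and $R$ is always finite. For numbers $p,q\in(0,1)$, the symbols $D_\alpha(p|q)$ and $\mathrm{KL}(p|q)$ refer to Bernoulli laws, and $\operatorname{logit}p=\log(p/(1-p))$.

If only $\pi\ll\mu_0$, conditioning $\mu_0$ on $\{\pi>0\}$ leaves $\pi_\lambda$ unchanged for $\lambda>0$ and lowers every $D_\alpha$. The upper bounds of Theorems 1 and 3 therefore cover this case too.

### 2.1 The known rate

Entropic mirror descent with step sizes $\gamma_n\in(0,1)$ is the recursion $\mu_n\propto\mu_{n-1}^{1-\gamma_n}\pi^{\gamma_n}$. Its iterates are $\mu_n=\pi_{\lambda_n}$, where $1-\lambda_n=\prod_{k\le n}(1-\gamma_k)$. Proposition 1 of CCK states that
$$\mathrm{KL}(\mu_n|\pi)\le\frac{C_n}{\gamma_1}K,\qquad\text{where}\quad\frac{\gamma_1}{C_n}=\sum_{k=1}^n\frac{\gamma_k}{1-\lambda_k}.$$
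The $k$-th term of the sum equals $(1-\lambda_k)^{-1}-(1-\lambda_{k-1})^{-1}$. Their bound is therefore exactly
$$\mathrm{KL}(\mu_n|\pi)\le\frac{1-\lambda_n}{\lambda_n}K.\tag{1}$$

### 2.2 Divergences along the path

Let $Z_u=\int\mu_0e^{us}$ and $\psi(u)=\log Z_u$, so that $\psi(0)=\psi(1)=0$. The function $\psi$ is continuous on any closed interval where it is finite. In the interior of such an interval, $\psi''(u)=\mathrm{Var}_{\pi_u}(s)=:I(u)>0$.

Taylor's formula, with monotone convergence at the endpoints, gives the standard identities (see e.g. Brekelmans et al., 2020)
$$\mathrm{KL}(\pi_a|\pi_b)=\int_a^b(b-u)I(u)\,du,\qquad K=\int_0^1uI(u)\,du.\tag{2}$$
Whenever $\psi(u\pm x)<\infty$, it also gives
$$\Delta(u,x):=\psi(u-x)-2\psi(u)+\psi(u+x)=\int(x-|v-u|)_+\,I(v)\,dv.\tag{3}$$
We call $v\mapsto(x-|v-u|)_+$ the *tent* with centre $u$ and half-width $x$. Two special cases are $R=\Delta(\frac12,\frac12)$ and $\log\int\pi_b^2/\pi_a=\Delta(b,b-a)$ for $a<b$.

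## 3 Optimal rates for a prescribed schedule

The error of $\mu_n$ depends on the step sizes only through $\lambda_n$. We therefore state the results for $\lambda\in(0,1)$. They apply to $\mu_n$ with $\epsilon=\prod_{k\le n}(1-\gamma_k)$.

### 3.1 The exact worst case

Fix $\alpha\in[1,\infty]$ and $M\in(0,\infty)$. For $p\in(0,1)$, let $q\in(0,p)$ solve $D_\alpha(p|q)=M$, and define $r$ by
$$\operatorname{logit}r=\lambda\operatorname{logit}p+\epsilon\operatorname{logit}q.\tag{4}$$
Consider the one-dimensional maximum
$$F_\alpha(\lambda,M)=\max_{0<p<1}\mathrm{KL}(r|p).$$

**Theorem 1.** *Let $\alpha\in[1,\infty]$, $M\in(0,\infty)$ and $\lambda\in(0,1)$.*

*(i) For every target $\pi$,*
$$\max_{\mu_0:\ D_\alpha(\pi|\mu_0)\le M}\mathrm{KL}(\pi_\lambda|\pi)=F_\alpha(\lambda,M).$$

*(ii) Let $a_\alpha=\max\{1,1/(\alpha-1)\}\in[1,\infty]$. There is a universal constant $c_0>0$ such that $c_0U\le F_\alpha(\lambda,M)\le U$, where*
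$$U=\frac{\epsilon M}{\lambda}\,\min\Big\{1,\ \epsilon\Big(a_\alpha+\frac M2\Big)\Big\}.\tag{5}$$

*(iii) Let $c_*=\max_{x>0}\,(1-(1+x)e^{-x})/x=0.2984\ldots$ Then*
$$F_1(\lambda,M)<\frac{\epsilon M}\lambda\qquad\text{and}\qquad F_1(\lambda,M)\le\Big(c_*+\frac\epsilon\lambda\Big)\epsilon Me^{\epsilon M}.$$
*The ratio of $F_1(\lambda,M)$ to $\epsilon M/\lambda$ tends to $c_*$ as $\lambda\to1$, and to $1$ as $M\to\infty$.*

The proof is in Appendix A. Under the hypothesis of CCK, the best possible bound is thus $\mathrm{KL}(\mu_n|\pi)\le F_1(\lambda_n,K)$. It is always smaller than (1), by a factor tending to $1/c_*\approx3.35$. No bound in terms of $K$ and the step sizes alone can gain more.

For every $\alpha>1$ the order improves: (5) replaces $\prod_k(1-\gamma_k)$ by its square, with no burn-in. For $\alpha<1$ there is no uniform convergence. Indeed, if $q\to0$ with $p$ fixed, then $D_\alpha(p|q)$ stays bounded while $\mathrm{KL}(r|p)\to-\log(1-p)$ for every $\lambda<1$.

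**Remark 1.** The upper bounds still hold if arbitrary $\pi$-invariant Markov kernels are applied between the mirror descent steps. Write the current iterate as $g\pi$. It is the point at temperature $\lambda_n$ on the path started from $\tilde\mu_0\propto\pi g^{1/\epsilon}$, and
$$D_\alpha(\pi|\tilde\mu_0)=\log\mathbb E_\pi g^{1/\epsilon}+\tfrac1{\alpha-1}\log\mathbb E_\pi g^{-(\alpha-1)/\epsilon}.$$
A mirror descent step leaves $\tilde\mu_0$ unchanged. A kernel replaces $g$ by a conditional expectation, which increases neither term, by Jensen's inequality. For $\alpha=1$ and $\alpha=\infty$ the second term is $-\epsilon^{-1}\mathbb E_\pi\log g$ and $-\epsilon^{-1}\log\operatorname{ess\,inf}g$ respectively, and the argument is the same.

### 3.2 The rate of a given pair

Define $\omega(\epsilon)=\mathbb E_\pi\min\{1,\epsilon^2s_+^2\}$. The next result, proved in Appendix B, does not assume $K<\infty$.

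**Theorem 2.** *For every $\lambda\in(0,1)$,*
$$\frac{\pi(s\le0)}8\,\omega(\epsilon)\ \le\ \mathrm{KL}(\pi_\lambda|\pi)\ \le\ \frac1{Z_\lambda}\Big(\omega(\epsilon)+\frac{\epsilon^2}\lambda\Big).\tag{6}$$
*Hence $\mathrm{KL}(\pi_\lambda|\pi)\asymp\omega(\epsilon)$ as $\lambda\to1$, for every fixed pair. In particular:*

*(i) if $K<\infty$, the error is $o(\epsilon)$;*

*(ii) for $0<\kappa<2$, the error is $O(\epsilon^\kappa)$ if and only if $\pi(s>t)=O(t^{-\kappa})$ as $t\to\infty$;*

*(iii) the error is $O(\epsilon^2)$ if and only if $\mathrm{Var}_\pi(s)<\infty$, and it is then equivalent to $\frac12\epsilon^2\mathrm{Var}_\pi(s)$.*

By (i), no fixed pair converges as slowly as (1) allows.

### 3.3 Examples

For two nondegenerate Gaussians, $D_\alpha(\pi|\mu_0)$ is finite for some $\alpha>1$. So (5) gives the squared rate even when $\pi/\mu_0$ is unbounded.

Now let $\mu_0$ be standard Gaussian and let $\pi$ be a Student distribution with $\nu$ degrees of freedom. Then $s(x)\sim|x|^2/2$ at infinity and $\pi(s>t)\asymp t^{-\nu/2}$. Theorem 2 gives
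$$\mathrm{KL}(\pi_\lambda|\pi)\asymp\begin{cases}\epsilon^{\nu/2},&\nu<4,\\ \epsilon^2\log(1/\epsilon),&\nu=4,\\ \epsilon^2,&\nu>4.\end{cases}$$
In comparison, (1) is infinite for $\nu\le2$ and of order $\epsilon$ for all $\nu>2$.

## 4 Accelerated rates for adaptive schedules

In SMC the temperatures are chosen so that consecutive distributions are close. They are not known in advance, so (1) does not say how many steps are needed.

Fix $\beta>0$ and any first step $\lambda_1=\gamma_1\in(0,1)$. For $k\ge2$, let $\lambda_k$ be the supremum of the $\lambda\in[\lambda_{k-1},1]$ satisfying one of the following constraints, the same one at every step:
$$\text{(ESS)}\ \int\frac{\pi_\lambda^2}{\mu_{k-1}}\le1+\beta,\qquad\text{(FI)}\ (\lambda-\lambda_{k-1})^2I(\lambda_{k-1})\le\beta,\qquad\text{(KL)}\ \mathrm{KL}(\mu_{k-1}|\pi_\lambda)\le\frac\beta2.$$
A schedule that reaches $1$ stays there. The first rule is the population version of the effective sample size rule (Jasra et al., 2011). The other two are the alternatives proposed by CCK.

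**Theorem 3.** *Let $c=\frac34\log(1+\beta)$ for (ESS) and (FI), and $c=\beta/2$ for (KL). For all $n\ge1$,*
$$\frac{1-\lambda_{n+1}}{\lambda_{n+1}}\le\frac1{\gamma_1}\exp\Big(-\frac{cn^2}{R+3cn}\Big),\qquad\text{and so}\qquad\mathrm{KL}(\mu_{n+1}|\pi)\le\frac K{\gamma_1}\exp\Big(-\frac{cn^2}{R+3cn}\Big).\tag{7}$$
*Moreover, if $K<\infty$ and $0<\eta<K/\gamma_1$, then $\mathrm{KL}(\mu_{n+1}|\pi)<\eta$ as soon as*
$$n\ge N(\eta):=\sqrt{R\ell/c}+\tfrac32\ell,\qquad\text{where }\ell=\log\frac K{\gamma_1\eta}.\tag{8}$$

The proof is in Appendix C. The exponent is quadratic in $n$ until $n$ is of order $R/c$. If some $D_\alpha$ with $\alpha>1$ is finite, combining (7) with (5) doubles the exponent.

For $d$ i.i.d. components, $K$ and $R$ are proportional to $d$. If $\gamma_1\ge d^{-O(1)}$, a fixed accuracy is then reached in $O(\sqrt{d\log d})$ steps. The descent inequality of CCK gives $O(d)$ steps for the rule (KL). Their prediction of $\sqrt d$ steps rests on a local expansion, whereas (7) needs no control on how $I$ varies along the path.

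The next result, proved in Appendix D, shows that Theorem 3 is sharp for the rule (ESS).

**Proposition 4.** *Apply (ESS) from the first step. Put $\rho=\log(1+\beta)$, and let $n^*$ be the first $n$ with $\mathrm{KL}(\mu_n|\pi)<\rho$.*

*(i) For each fixed $\beta$, there is a sequence of Gaussian pairs with $\liminf n^*/N(\rho)\ge\sqrt3/2$. For this $\beta$, (7) fails with any $c>\rho$.*

*(ii) There is a sequence of pairs and of values of $\beta$ with $n^*/N(\rho)\to1$. The factor $\frac34$ cannot be replaced by a larger absolute constant.*

The term linear in $n$ in the denominator of (7) is also needed. Take $\pi(x)\propto(1+x)^{-4}$ and $\mu_0(x)\propto\pi(x)e^{-x}$ on $\mathbb R_+$. Then $K<\infty$ and $\psi=\infty$ on $(1,\infty)$. The rule (ESS) thus forces $\gamma_k\le1/2$, and by Theorem 2 the error is at least a constant times $4^{-n}$.

## 5 Related work

**Rates for the Fisher–Rao flow.** Put $\lambda=1-e^{-t}$. Assuming $D_\infty(\pi|\mu_0)\le M$ and $\mathrm{KL}(\mu_0|\pi)\le1$, Lu et al. (2019) obtain the rate $e^{-(2-3\delta)t}$ after a burn-in that depends on $\delta>0$. Lu et al. (2023, Theorem 2.4) remove the second assumption and prove the bound $Me^{-t}+e^{-t+Me^{-t}}\mathrm{KL}(\mu_0|\pi)$. The bounds of Chen et al. (2023) and of Crucinio and Pathiraja (2026) for this flow are also of order $e^{-t}$.

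Under the weaker assumption $D_2(\pi|\mu_0)\le M$, (5) gives $(M+M^2/2)e^{-2t}/(1-e^{-t})$ for all $t>0$. A non-asymptotic bound of order $e^{-2t}$ appears in arXiv:2612.08542 (Theorem 1) for a moment-constrained flow, but it requires a potential that is bounded above and below.

Domingo-Enrich and Pooladian (2023) found the leading term in Theorem 2(iii), with a remainder $O(e^{-3t})$. They assume that $\log\pi\in L^1(\pi)$ and that $\inf\mu_0/\pi^{1+b}>0$ for some $b\ge0$. For the leading term, Theorem 2 replaces these assumptions by a necessary and sufficient condition.

**Extremal distributions.** The proof of Theorem 1(i) uses the classical Markov–Krein method of interpolation in a Chebyshev system (Karlin and Studden, 1966). Binary distributions play a related role in inequalities between $f$-divergences (Harremoës and Vajda, 2011).

**Adaptive schedules.** The closest work to Section 4 is Štefankovič et al. (2009). For Gibbs distributions on $A$ states with energies in $\{0,\dots,h\}$, they construct schedules that satisfy the constraint (ESS) and have length $O(\log\log A\,\sqrt{\log A\log h})$. We take two ideas from them: balancing two quantities that add up over the steps, and comparing the greedy schedule with a fixed grid. Their parameter $\log A$ bounds a Rényi divergence of order $\infty$. Theorem 3 instead bounds the KL error of every iterate, for arbitrary densities, with only the order $1/2$ in the exponent.

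Schedules of length $O(\sqrt d)$ are known for log-concave targets (Le Fay et al., 2026) and under a uniform variance bound along the path (Qian et al., 2026).

## 6 Conclusions

We have found the best possible form of the convergence theorem of CCK and shown that its rate is squared under any Rényi condition of order above one. We have also characterized the rate of each pair and proved accelerated rates for adaptive rules.

Like the theorem of CCK, these results concern the exact iterates and do not include the Monte Carlo error of a particle approximation. For a fixed $\beta$, the best constant $c$ for the rule (ESS) lies between $\frac34\log(1+\beta)$ and $\log(1+\beta)$. We have not determined its value.

## A Proof of Theorem 1

### A.1 Preliminaries

Let $Y=-s(X)$ with $X\sim\pi$, and let $\phi(x)=xe^x-e^x+1\ge0$. Then $\mathbb Ee^Y=1$ and $Z_\lambda=\mathbb Ee^{\epsilon Y}$. Since $\pi_\lambda/\pi=e^{\epsilon Y}/Z_\lambda$,
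$$\mathrm{KL}(\pi_\lambda|\pi)=\frac{\epsilon\,\mathbb E[Ye^{\epsilon Y}]}{Z_\lambda}-\log Z_\lambda=\mathbb E\phi(\epsilon Y-\log Z_\lambda)=\frac{\mathbb E\phi(\epsilon Y)-\phi(\log Z_\lambda)}{Z_\lambda}.\tag{9}$$

The ratio $\phi(x)/x^2=\int_0^1te^{tx}dt$ is increasing. On $(-\infty,0]$ the function $\phi$ decreases from $1$ to $0$, and $\phi(-1)>1/4$. Hence
$$\phi(x)\ge\tfrac14\min\{1,x^2\}\ \text{ for all }x,\qquad\phi(x)\le\min\{1,x^2/2\}\ \text{ for }x\le0.\tag{10}$$
Also $\phi(x)=\sum_{k\ge2}(k-1)x^k/k!$ and $(k-1)\epsilon^{k-2}\le\sum_{j\ge0}\epsilon^j=1/\lambda$. This gives
$$\phi(\epsilon y)\le\frac{\epsilon^2}\lambda(e^y-1-y)\qquad\text{for }y\ge0.\tag{11}$$

**Lemma 5.** *If $x>0$ and $\psi(u\pm x)<\infty$, then $\Delta=\Delta(u,x)$ satisfies*
$$x^2I(u)\le\Delta+\Delta^2/2\le e^\Delta-1.$$

*Proof.* Let $X,X'$ be independent with law $\pi_u$. By symmetry and the convexity of $t\mapsto\cosh\sqrt t$,
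$$e^\Delta=\mathbb E\cosh\big(x(s(X)-s(X'))\big)\ge\cosh\sqrt{2x^2I(u)}.$$
For $z\ge0$, the inequality $\sinh z\ge z$ gives $\tanh z\ge z/\sqrt{1+z^2}$. Integrating, $\log\cosh z\ge\sqrt{1+z^2}-1$. Hence $1+2x^2I(u)\le(1+\Delta)^2$. ∎

### A.2 Proof of (i)

*Binary pairs.* For $0<q<p<1$, define $r\in(q,p)$ by (4). Given $\pi$, choose a set $E$ with $\pi(E)=p$ and let
$$\mu_0=\pi\Big(\frac qp1_E+\frac{1-q}{1-p}1_{E^c}\Big).$$
Then $D_\alpha(\pi|\mu_0)=D_\alpha(p|q)$ and $\mathrm{KL}(\pi_\lambda|\pi)=\mathrm{KL}(r|p)$.

As $q$ decreases from $p$ to $0$, $D_\alpha(p|q)$ increases strictly from $0$ to $\infty$, and $\mathrm{KL}(r|p)$ also increases. So the solution $q(p)$ of $D_\alpha(p|q)=M$ is unique and continuous in $p$, and $F_\alpha$ is nondecreasing in $M$. As $p\to1$ we have $D_\alpha(p|q)\to-\log q$, so $q(p)\to e^{-M}$.

Along this curve, $\mathrm{KL}(r|p)$ tends to $0$ at both ends. As $p\to0$, it is at most $-\log(1-p)$. As $p\to1$, it is at most $-(1-r)\log(1-p)$, with $1-r=O((1-p)^\lambda)$. The maximum defining $F_\alpha$ therefore exists, and it is achieved by some $\mu_0$ for every $\pi$.

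*Matching moments.* It remains to bound the error of an arbitrary pair. Since $F_\alpha$ is nondecreasing in $M$, we may assume $D_\alpha(\pi|\mu_0)=M$. As $Y$ is not constant, Jensen's inequality gives
$$e^{-\epsilon M}\le e^{-\epsilon K}<Z_\lambda<1.$$
Along the curve $q=q(p)$, the normalizing constant $p^\lambda q^\epsilon+(1-p)^\lambda(1-q)^\epsilon$ tends to $1$ as $p\to0$ and to $e^{-\epsilon M}$ as $p\to1$. Choose $p$ so that it equals $Z_\lambda$.

Let $Y^*$ take the values $y_1=\log\frac qp$ and $y_2=\log\frac{1-q}{1-p}$ with probabilities $p$ and $1-p$. By (9), it suffices to show that
$$\mathbb E[Ye^{\epsilon Y}]\le\mathbb E[Y^*e^{\epsilon Y^*}].\tag{12}$$

*Interpolation.* We count real zeros with multiplicity. By Rolle's theorem, applying $\partial-a$ to a function loses at most one zero. It follows by induction that a nonzero function $\sum_iP_i(y)e^{a_iy}$, with polynomials $P_i$ and distinct real $a_i$, has fewer than $\sum_i(1+\deg P_i)$ zeros.

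Suppose first that $\theta=\alpha-1$ is finite. Put $f(y)=e^{-\theta y}$ if $\theta>0$, and $f(y)=y$ if $\theta=0$. Every $h$ in the space
$$\mathcal E=\operatorname{span}\{1,\ f,\ e^{\epsilon y},\ e^y\}$$
satisfies $\mathbb Eh(Y)=\mathbb Eh(Y^*)$.

A nonzero element of $\mathcal E$ has at most three zeros. The linear map $h\mapsto(h(y_1),h'(y_1),h(y_2),h'(y_2))$ is thus a bijection from $\mathcal E$ to $\mathbb R^4$. Choose $h\in\mathcal E$ so that $\xi(y)=h(y)-ye^{\epsilon y}$ and its derivative vanish at $y_1$ and $y_2$. The function $\xi$ has at most four zeros. So these two zeros are exactly double, there are no others, and $\xi$ does not change sign.

Let $b$ be the coefficient of $e^y$ in $h$. The function
$$\partial(\partial+\theta)(\partial-\epsilon)\xi=b(1+\theta)\lambda e^y-\epsilon(\epsilon+\theta)e^{\epsilon y}$$
has a zero, so $b>0$. Thus $\xi$ is positive near $+\infty$, and $\xi\ge0$ everywhere. This proves (12):
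$$\mathbb E[Ye^{\epsilon Y}]\le\mathbb Eh(Y)=\mathbb Eh(Y^*)=\mathbb E[Y^*e^{\epsilon Y^*}].$$

If $\alpha=\infty$, then $Y\ge y_1=-M$ almost surely. Take $\mathcal E=\operatorname{span}\{1,e^{\epsilon y},e^y\}$ and choose $h\in\mathcal E$ so that $\xi(y_1)=\xi(y_2)=\xi'(y_2)=0$. Now $\xi$ has at most three zeros, so it keeps one sign on $[y_1,\infty)$. The function $\partial(\partial-\epsilon)\xi=b\lambda e^y-\epsilon e^{\epsilon y}$ has a zero, so again $b>0$, and (12) follows. ∎

### A.3 Proof of (ii)

*Upper bound.* Consider any pair with $D_\alpha(\pi|\mu_0)\le M$. Since $1-u\le\epsilon u/\lambda$ for $u\ge\lambda$, and $I>0$, (2) gives
$$\mathrm{KL}(\pi_\lambda|\pi)<\epsilon K/\lambda\le\epsilon M/\lambda.\tag{13}$$

For the second term in the minimum, the monotonicity of $D_\alpha$ allows us to assume $\theta=\alpha-1\in(0,1]$. By Taylor's formula,
$$\theta M\ge\psi(\alpha)=\psi(\alpha)-\alpha\psi(1)+\theta\psi(0)=\int_0^\alpha\min\{\theta v,\alpha-v\}\,I(v)\,dv.$$
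For $u\in(0,1)$, the tent with centre $u$ and half-width $\theta u$ is supported in $[0,\alpha]$. Its peak lies on the graph of the nonnegative concave function $\min\{\theta v,\alpha-v\}$, so the whole tent lies below this graph. Hence $\Delta(u,\theta u)\le\theta M$, and Lemma 5 gives
$$I(u)\le u^{-2}M(1/\theta+M/2).$$
Insert this bound in (2) and use $\int_\lambda^1(1-u)u^{-2}du\le\epsilon^2/\lambda$.

*Lower bound.* Let $\sigma$ be the inverse of the logit, and let $z=\operatorname{logit}p-\operatorname{logit}r\ge\epsilon\log(p/q)$. Since $|(\log\sigma')'|\le1$, every binary pair satisfies
$$\mathrm{KL}(r|p)=\int_0^zv\,\sigma'(\operatorname{logit}p-v)\,dv\ge p(1-p)\,\phi\big(-\epsilon\log(p/q)\big).\tag{14}$$
Bounding the binary entropy by $\log 2$ also gives
$$\mathrm{KL}(r|p)\ge(1-r)\operatorname{logit}p-\log2.\tag{15}$$

Put $t=\epsilon M/\lambda$ and $F=F_\alpha(\lambda,M)$. It suffices to show that $F\gtrsim t\min\{1,\epsilon\max(a_\alpha,M)\}$, where $\gtrsim$ hides a universal constant. The next three pairs satisfy $D_\infty(p|q)=\log(p/q)\le M$, so they are admissible for every $\alpha$.

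1. Let $M\ge1$ and $t\le4$. Take $p=1/2$ and $q=e^{-M}/2$. Considering $\lambda\ge1/2$ and $\lambda<1/2$ separately shows that $\min\{1,\epsilon M\}\ge t/8$. By (14) and (10), $F\gtrsim t^2$.

2. Let $M\ge1$ and $t\ge4$. Take $\operatorname{logit}p=t$ and $q=e^{-M}$. Then $\operatorname{logit}r=-\epsilon\log(1-e^{-M})\le\log2$. By (15), $F\ge t/3-\log2\ge t/7$.

3. Let $M\le1$. Take $1-q=M/2$ and $1-p=(1-q)e^{-1/\lambda}$. Then $1-r\ge(1-p)^\lambda(1-q)^\epsilon=M/(2e)$, so $x=\log\frac{1-r}{1-p}\ge\epsilon/\lambda$. We keep only the second atom in $\mathbb E\phi(\epsilon Y-\log Z_\lambda)$ and use the elementary inequality
$$x-1+e^{-x}\ge\frac{x^2}{2+x}\qquad(x\ge0).\tag{16}$$
This gives $F\ge(1-r)(x-1+e^{-x})\ge\epsilon t/(4e)$.

Together these show that $F\gtrsim t\min\{1,\epsilon\max(1,M)\}$. Put $y=\min\{a_\alpha,1/\epsilon\}$. The last bound suffices if $\lambda\le1/2$, if $\alpha\ge2$, or if $M\ge y$.

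In the remaining case take $p=M/(2y)\le1/2$ and $q=pe^{-y}$. Since $\theta y\le1$,
$$D_\alpha(p|q)\le p(e^{\theta y}-1)/\theta\le2py=M,$$
where the middle term is read as $py$ if $\theta=0$. Now (14) and (10) give
$$F\ge p\epsilon^2y^2/8\ge t\min\{1,\epsilon a_\alpha\}/32.$$
This suffices, because $M<a_\alpha$. ∎

### A.4 Proof of (iii)

The strict inequality follows from (13), since the maximum is attained.

For $x>0$, by (16), (10) and the definition of $c_*$,
$$\frac{\phi(-\epsilon x)}{e^{-x}-1+x}\le\frac{\phi(-\epsilon x)}x+\frac{2\phi(-\epsilon x)}{x^2}\le c_*\epsilon+\epsilon^2.$$
Together with (11) and $K=\mathbb E[e^Y-1-Y]$, this gives $\mathbb E\phi(\epsilon Y)\le(c_*+\epsilon/\lambda)\epsilon K$. The second inequality follows from (9) and $Z_\lambda\ge e^{-\epsilon K}$.

For the limit $\lambda\to1$, let $x_*$ attain $c_*$, and take $p=\epsilon M/x_*$ and $q=pe^{-x_*/\epsilon}$. Then $\mathrm{KL}(p|q)\le p\log(p/q)=M$, and (14) gives $F_1\ge(1-p)c_*\epsilon M$.

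For the limit $M\to\infty$, take $q=e^{-M}$ and $\operatorname{logit}p=(\epsilon M-\sqrt M)/\lambda$. Then $r\to0$, and (15) gives $F_1\ge(1-o(1))\epsilon M/\lambda$. ∎

## B Proof of Theorem 2

For the upper bound in (6), use the last expression in (9). By (10), the event $\{Y\le0\}$ contributes at most $\omega(\epsilon)$ to $\mathbb E\phi(\epsilon Y)$. By (11) and $\mathbb Ee^Y=1$, the event $\{Y>0\}$ contributes at most $\epsilon^2/\lambda$.

For the lower bound, let $Y'$ be an independent copy of $Y$. Restricting to the disjoint events $\{Y<0\le Y'\}$ and $\{Y'<0\le Y\}$, and then using (10) and (9), we get
$$2\pi(s\le0)\,\omega(\epsilon)\le\mathbb E\min\{1,\epsilon^2(Y-Y')^2\}\le4\,\mathbb E\min\{1,(\epsilon Y-\log Z_\lambda)^2\}\le16\,\mathrm{KL}(\pi_\lambda|\pi).$$

Since $\mathbb E_\pi e^{-s}=1$ and $s$ is not constant, both $\pi(s\le0)$ and $\pi(s>0)$ are positive. As $\epsilon\downarrow0$, we have $Z_\lambda\to1$, and $\omega(\epsilon)/\epsilon^2$ increases to $\mathbb E_\pi s_+^2>0$. Hence $\mathrm{KL}(\pi_\lambda|\pi)\asymp\omega(\epsilon)$.

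If $K<\infty$, then $s_+$ is $\pi$-integrable and dominates $\epsilon^{-1}\min\{1,\epsilon^2s_+^2\}$. Claim (i) follows by dominated convergence. Claim (ii) follows from
$$\pi(s>1/\epsilon)\le\omega(\epsilon)=2\epsilon^2\int_0^{1/\epsilon}t\,\pi(s>t)\,dt.$$

For (iii), the negative part of $s$ has an exponential moment. So $\mathbb E_\pi s_+^2$ is finite exactly when $\mathrm{Var}_\pi(s)$ is. In that case $I(u)\to\mathrm{Var}_\pi(s)$ as $u\uparrow1$ by dominated convergence, and (2) gives the stated equivalent. ∎

## C Proof of Theorem 3

### C.1 Overlapping tents

Under (ESS) or (FI), a step forces $I$ to have some mass under a tent. Tents from different steps overlap, and the next lemma controls how often the same mass is counted.

**Lemma 6.** *Let $[a_k,b_k]$ be finitely many intervals with disjoint interiors and lengths $\delta_k$. Let $T_k$ be the tent with centre $b_k$ and half-width $\delta_k$. For all $u\in\mathbb R$ and $H>0$,*
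$$\sum_k(H-\delta_k)_+\,T_k(u)\le H^2/3.$$
*By reflection, the same holds if every $T_k$ is centred at $a_k$.*

*Proof.* By scaling, take $H=2$. Discard the zero terms and order the remaining intervals from left to right. Define
$$P_1(x)=2x-x^2,\qquad P_2(x)=\tfrac43-\tfrac14(2-x)^2=P_1(x)+\tfrac1{12}(3x-2)^2.$$
Let $\Phi$ equal $P_1$ on $[0,\frac23]$, $P_2$ on $[\frac23,2]$, and $\frac43$ on $[2,\infty)$. This function is continuous and nondecreasing, with values in $[0,\frac43]$.

Put $x_k=u-a_k>0$ and $y_k=(u-b_k)_+$, so that $x_{k+1}\le y_k$. We show that the $k$-th term $\tau$ satisfies $\tau+\Phi(y_k)\le\Phi(x_k)$. The sum then telescopes to at most $\frac43$. We drop the index $k$.

If $u\le b$, then $y=0$ and $x\le\delta<2$. So $\tau=(2-\delta)x\le P_1(x)\le\Phi(x)$.

If $u>b$, then $y<\delta=x-y<2$ and $\tau=(2-x+y)(x-2y)$. Expanding gives
$$\tau+P_1(y)=P_1(x)+y(3x-2)-3y^2=P_2(x)-3\big(y-\tfrac{3x-2}6\big)^2,\tag{17}$$
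$$\tau+P_2(y)=\tfrac43-\big(1+\tfrac32y-x\big)^2.\tag{18}$$
There are four cases.

- If $x\le\frac23$, then $y\le\frac23$, and the first equality in (17) gives the claim.
- If $\frac23\le x\le2$ and $y\le\frac23$, the second equality in (17) gives it.
- If $\frac23\le x\le2$ and $y>\frac23$, then $1+\frac32y-x\ge2-x\ge0$, so (18) is at most $P_2(x)$.
- If $x\ge2$, use $\Phi(y)\le P_2(y)$ and (18). ∎

### C.2 Proof of the rate

We may assume $\lambda_{n+1}<1$. Put $L=\operatorname{logit}\lambda_{n+1}-\operatorname{logit}\lambda_1$. We will prove that
$$n\le\sqrt{RL/c}+\tfrac32L.\tag{19}$$

This implies the theorem. Either $L\ge n/3$, or squaring (19) gives $n^2-3nL\le RL/c$. In both cases $L\ge cn^2/(R+3cn)$. Also, $n\ge N(\eta)$ implies $L\ge\ell$. Since $(1-\lambda_{n+1})/\lambda_{n+1}<e^{-L}/\gamma_1$, both (7) and (8) follow from (1).

Let $w(u)=\min\{u,1-u\}$. For $2\le k\le n+1$, put
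$$\delta_k=\lambda_k-\lambda_{k-1},\qquad g_k=\int_{\lambda_{k-1}}^{\lambda_k}\frac{du}{w(u)}.$$
Since $w(u)\ge u(1-u)$, we have $\sum_kg_k\le L$. By (3), $\int_0^1wI=R$.

*Rules (ESS) and (FI).* Let $\rho=\log(1+\beta)$ and $G(y)=\log\frac{1+2y}{1+y}$. On $[0,\infty)$, the function $G$ is concave and increases from $0$ to $\log2$.

Fix $y>0$ and let $S=\{k:g_k<G(y)\}$. For $k\in S$, write $g_k=G(z_k)$ with $z_k<y$. Since $g_k<\log2$, we have $\lambda_k<2\lambda_{k-1}$ and $1-\lambda_{k-1}<2(1-\lambda_k)$. Hence
$$J_k:=[\lambda_{k-1}-\delta_k,\ \lambda_k+\delta_k]\subset(0,1).$$

Let $T_k$ be the tent of half-width $\delta_k$, centred at $\lambda_k$ for (ESS) and at $\lambda_{k-1}$ for (FI). It is supported in $J_k$, and
$$\int T_kI\ge\rho\qquad\text{for }k\in S.\tag{20}$$
For (ESS), this holds because $\lambda\mapsto\Delta(\lambda,\lambda-\lambda_{k-1})$ is continuous at $\lambda_k$ and exceeds $\rho$ to the right of $\lambda_k$. For (FI), it follows from $\delta_k^2I(\lambda_{k-1})=\beta$ and Lemma 5.

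The function $w$ is $1$-Lipschitz. So for $u\in J_k$,
$$g_k\ge\int_{\lambda_{k-1}}^{\lambda_k}\frac{dv}{w(u)+|v-u|}\ge\int_{\delta_k}^{2\delta_k}\frac{dx}{w(u)+x}=G\Big(\frac{\delta_k}{w(u)}\Big).$$
Thus $\delta_k\le z_kw(u)$ on the support of $T_k$. Lemma 6 with $H=yw(u)$ now gives
$$\sum_{k\in S}(y-z_k)T_k(u)\le y^2w(u)/3\qquad\text{for }u\in(0,1).$$
Integrating against $I$ and using (20), we obtain $\sum_{k\in S}(y-z_k)\le y^2R/(3\rho)$.

By concavity, $g_k\ge G(y)z_k/y$ for $k\in S$, while $g_k\ge G(y)$ for $k\notin S$. Summing over the $n$ steps,
$$L\ge G(y)\Big(n-\frac{yR}{3\rho}\Big).$$
The inequality $\log(1+x)\ge2x/(2+x)$, with $x=y/(1+y)$, gives $1/G(y)\le1/y+3/2$. Therefore
$$n\le\frac{yR}{3\rho}+\frac Ly+\frac32L.$$
Minimizing over $y$ yields (19) with $c=3\rho/4$.

*Rule (KL).* Let $v_k=\int_{\lambda_{k-1}}^{\lambda_k}wI$, so that $\sum_kv_k\le R$. Let $m_k$ be the minimum of $w$ on $[\lambda_{k-1},\lambda_k]$, which is attained at an endpoint.

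Since $\lambda_k<1$, the constraint is active, and (2) gives $c=\beta/2\le\delta_kv_k/m_k$. By the Lipschitz property of $w$,
$$g_k\ge\log(1+\delta_k/m_k)\ge\log(1+c/v_k).$$
The last expression is convex and decreasing in $v_k$, so
$$L\ge n\log(1+cn/R)\ge\frac{2cn^2}{2R+cn}.$$
Thus $n^2\le RL/c+nL/2$, which implies (19). ∎

## D Proof of Proposition 4

By (2), the error is nonincreasing in $n$. By Theorem 3, $n^*\le N(\rho)+2$.

### D.1 Gaussian pairs

Let $\tau=e^{-d}$, $\mu_0=\mathcal N(0,\mathrm{Id})$ and $\pi=\mathcal N(0,\frac\tau{1+\tau}\mathrm{Id})$ on $\mathbb R^d$, and let $d\to\infty$. Up to an affine function, $\psi(u)=-\frac d2\log(u+\tau)$.

Until the schedule reaches $1$, the rule (ESS) therefore gives
$$\lambda_k+\tau=\tau(1-x)^{-k},\qquad x=\sqrt{1-e^{-2\rho/d}}\sim\sqrt{2\rho/d}.$$
By (2), $\mathrm{KL}(\pi_{1/2}|\pi)\ge d/64$, which exceeds $\rho$ for large $d$. So $\lambda_{n^*}>1/2$, and
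$$n^*\ge(1-o(1))\,d^{3/2}/\sqrt{2\rho}.$$

On the other hand, $R\le K\le\frac d2\log(1+1/\tau)\sim d^2/2$, and $\gamma_1\ge\tau x$. Hence $\ell\le d+O(\log d)$, and
$$N(\rho)\le(1+o(1))\sqrt{4/3}\;d^{3/2}/\sqrt{2\rho}.$$

If (7) held with some $c>\rho$, its exponent at $n=n^*-2$ would be at least $(c/\rho-o(1))d$, which exceeds $\ell$. The error at step $n^*-1$ would then be below $\rho$, a contradiction. ∎

### D.2 Extremal pairs

Let $m\to\infty$ and $h=m^{-1/2}$. Define a grid $u_0<\dots<u_{2m}=1/4$ by
$$u_{2i}=\tfrac14(1+3h)^{i-m},\qquad u_{2i+1}=(1+2h)u_{2i},$$
and let
$$\Psi(u)=\sum_{i=1}^m\frac m{h\,u_{2i-2}}\,(u-u_{2i})_+.$$
This convex function is the maximum of $m+1$ affine functions $a_j+b_ju$, with $0\le b_j\le m^2/(hu_0)$.

Let $\mu_0$ and $\pi$ be constant on each of $m+1$ disjoint unit cubes, with masses proportional to $e^{a_j}$ and $e^{a_j+b_j}$ respectively. Up to an affine function, $\psi(u)=\log\sum_je^{a_j+b_ju}$, and this sum lies between $\Psi(u)$ and $\Psi(u)+\log(m+1)$. The second differences of $\psi$ and $\Psi$ thus differ by at most $2\log(m+1)$. Choose $\beta$ so that $\rho=m-2\log(m+1)$.

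*Lower bound on $n^*$.* Let $T_k$ be the tent with centre $u_k$ and half-width $u_k-u_{k-1}$. Both $T_{2i-1}$ and $T_{2i}$ take the value $hu_{2i-2}$ at $u_{2i}$. The corresponding second differences of $\Psi$ are therefore at least $m$. Hence $\int T_kI\ge\rho$ for $1\le k\le2m$.

Suppose that $\lambda_{k-1}\le u_{k-1}$ and $\lambda>u_k$. The tent with centre $\lambda$ and half-width $\lambda-\lambda_{k-1}$ dominates $T_k$ and differs from it. As $I>0$, this $\lambda$ violates (ESS). By induction, $\lambda_k\le u_k$ for all $k\le2m$. It follows that
$$\mathrm{KL}(\mu_{2m-1}|\pi)\ge\int_{u_{2m-1}}^1(1-u)I(u)\,du\ge\int T_{2m}I\ge\rho,$$
so $n^*\ge2m$.

*Upper bound on $N(\rho)$.* We have
$$R\le K\le D_2(\pi|\mu_0)=\Delta(1,1)\le\frac{m^2(1+3h)}h+2\log(m+1)\sim\rho\,m^{3/2}.$$
Also $\Delta(\lambda,\lambda)\le\lambda\int_{\mathbb R}I\le\lambda m^2/(hu_0)$, so $\gamma_1\ge\rho hu_0/m^2$. Hence $\ell\le3\sqrt m+O(\log m)$, and
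$$N(\rho)\le(1+o(1))\sqrt{\tfrac43\,m^{3/2}\cdot3\sqrt m}=(2+o(1))m.$$
Thus $n^*/N(\rho)\to1$.

Finally, suppose that (7) held with $c=\kappa\rho$ for some $\kappa>3/4$. At $n=2m-2$ its exponent would be at least $(4\kappa-o(1))\sqrt m$, which exceeds $\ell$. This contradicts $\mathrm{KL}(\mu_{2m-1}|\pi)\ge\rho$. ∎
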